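\documentclass{article}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Prbb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\1}{\mathbf{1}}
\newcommand{\locus}{\textsc{Locus}}
\newcommand{\credit}{\textsc{Locus-Credit}}

\title{\credit{}: Distribution-Free Control of Large Losses\\ Conditional on Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \locus{} flagging rule guarantees that a prediction is both accepted and unacceptably wrong
with probability at most $\alpha$. We change its calibration step and improve this bound to
$\alpha\max\{p_A,\pi\}$, where $p_A$ is the acceptance probability and $\pi>0$ is any floor
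chosen by the user. The large-loss probability \emph{given acceptance} is therefore at most
$\alpha$ whenever $p_A\ge\pi$. The bound holds in finite samples under exchangeability and uses
no additional data. With $n$ i.i.d.\ calibration points and a regular crossing of the level
$\alpha$, the rule gives up only $O(1/n)$ of the best threshold's acceptance rate, which is the
optimal order. We also determine how small the floor can be. For $\pi=e^{-rn}$, the same
performance is attainable when $r$ is below an explicit Kullback--Leibler quantity, and every
valid threshold rule accepts almost nothing when $r$ is above it.
\end{abstract}

\section{Introduction}

A system that can flag its own predictions is judged by the ones it lets through. Suppose it
accepts $5\%$ of its inputs. A promise that at most $10\%$ of all inputs are accepted and badly
predicted is then empty, since every accepted prediction may be bad. The user needs to know the
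frequency of large losses among the accepted inputs.

Let $g$ be a fixed predictor, $Z=L(g(X),Y)$ its loss, and $\tau$ the largest tolerable loss.
\locus{} \citep{locus} fits a predictive CDF $\widetilde F(\cdot\mid x)$ for $Z$ on a sample
$D_1$. It calibrates this CDF on a second sample $D_2$ to get a score with
$\Prbb(Z\le U_\alpha(X))\ge1-\alpha$ (their Theorem~1). Its central guarantee (their Theorem~3)
is that the acceptance region $A=\{x:U_\alpha(x)\le\tau\}$ satisfies
\begin{equation}\label{eq:old}
\Prbb(Z>\tau,\ X\in A)\le\alpha .
\end{equation}
The authors also argue that $\Prbb(Z>\tau\mid X\in A)$ should be at most about $\alpha$.

This last statement depends on an accurate loss model. Let $X\in\{0,1\}$ with
$\Prbb(X=0)=\alpha/2$, let $Z\sim\mathrm{Unif}(2,3)$ be independent of $X$, and take $\tau=1$.
Suppose that $\widetilde F(\cdot\mid1)$ is correct but $\widetilde F(\cdot\mid0)$ is the
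$\mathrm{Unif}(0,1)$ CDF. With probability tending to one, \locus{} accepts exactly the inputs
with $X=0$, and all of them have $Z>\tau$.

\paragraph{Our approach: credit-based flagging.}
We sort the calibration points by a risk score and keep a running credit, which tolerable losses
raise and large losses lower. Once the credit reaches a prescribed height, we accept inputs until
it is spent. A lower peak earns only a small acceptance probability, chosen so that the unspent
credit pays for the bias of having selected that peak. For any $\pi\in(0,1]$, the resulting
region satisfies
\begin{equation}\label{eq:new}
\Prbb(Z>\tau,\ X\in A)\le\alpha\max\bigl\{\Prbb(X\in A),\ \pi\bigr\}.
\end{equation}
As in \eqref{eq:old}, probabilities average over the calibration data and the test point. The
case $\pi=1$ is \eqref{eq:old}. The case $\pi=0$ is attainable only by rules that never accept.

\subsection{Novelty and Contributions}

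\begin{itemize}
\item \textbf{Finite-sample control conditional on acceptance.}
An explicit randomized threshold rule, \credit{}, satisfies \eqref{eq:new} for every sample size,
every loss model and every exchangeable law (Theorem~\ref{thm:valid}). It uses the same data and
the same family of regions as \locus{}.

\item \textbf{A cost of optimal order.}
At a regular crossing, the conditional exceedance lies in $[\alpha-O(1/n),\alpha]$ and the loss
in acceptance rate is $O(1/n)$, for any vanishing floor with $\log(1/\pi)=o(n)$
(Theorem~\ref{thm:power}). No rule improves this order (Theorem~\ref{thm:lower}).

\item \textbf{The exact limit on the floor.}
For $\pi=e^{-rn}$ there is an all-or-nothing transition at an explicit value of $r$. One rule
attains this value for all regular distributions at once (Theorem~\ref{thm:exponent}).

\item \textbf{One score for all tolerances.}
With a validation sample, the rule yields a loss-scale score that has marginal coverage at least
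$1-\alpha$ and satisfies \eqref{eq:new} at every $\tau$ (Corollary~\ref{cor:score}).
\end{itemize}

\subsection{Relation to Other Work}

Earlier results are most easily compared through the slack $\delta$ in the inequality
$\Prbb(Z>\tau,X\in A)\le\alpha\Prbb(X\in A)+\delta$.

\vspace{2mm}
\textbf{High-probability certificates.}
One can certify a threshold with confidence $1-\delta$; see \citet{geifman}, \citet{ltt},
\citet{rava} and Theorem~5 of \citet{locus}. This gives slack $\delta$, together with a statement
about the realized region that we do not make. At a fixed acceptance rate, it costs a confidence
margin of order at least $\sqrt{\log(1/\delta)/n}$. The margin does not vanish when
$\delta=e^{-rn}$.

\vspace{2mm}
\textbf{Conformal risk control without monotonicity.}
The loss $(\1\{Z>\tau\}-\alpha)\1\{X\in A\}$ is not monotone in $A$, so conformal risk control
\citep{crc} does not apply directly. \citet{ang26} bounds the slack of the largest empirically
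feasible threshold by a stability constant, which depends on the distribution and is estimated by
bootstrap. \citet{aldirawi} obtain slack $O(\sqrt{\log(m)/n})$ on a grid of $m$ thresholds. They
remove it when one threshold is known to be safe by that margin.

\vspace{2mm}
\textbf{Selection-conditioned error.}
\citet{lec} proposed a threshold scan intended to have zero slack. \citet{prefix}, the closest
earlier work, give counterexamples to that scan and point out that zero slack can force
abstention. They start from an anchor threshold certified on an independent i.i.d.\ sample and
compute a budget from its confidence bound. They then accept the next point while the budget can
cover an error. Our spending step is theirs, as is the observation that it leaves each point's
own leave-one-out decision unchanged. We remove the anchor, the second sample and the confidence
margin in the budget, and we prove matching upper and lower bounds.

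\vspace{2mm}
\textbf{Conformal selection.}
\citet{jin} and \citet{bai} control the expected average risk among the points selected from a
test batch. For a single test point and a binary risk, this criterion reduces to \eqref{eq:old}.

\vspace{2mm}
\textbf{Borrowed tools.}
Earning and spending an error budget goes back to alpha-investing \citep{foster}. Weights that
grow like $e^{u^2/2v}$, as in \eqref{eq:phi}, come from online prediction
\citep{kapralov,harvey}. The proof of Theorem~\ref{thm:exponent} predicts with the difference of
a potential over the two possible labels, as in \citet{cover}. It refits a monotone model under
each label, as Venn--Abers predictors do \citep{venn}.

\section{Methodology}

Fix $\alpha\in(0,1)$ and a risk score $S:\mathcal X\to\mathbb R$. Conditionally on the data used
to build $g$ and $S$, we assume that the calibration points $(X_i,Z_i)_{i=1}^n$ and the test point
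$(X,Z)$ are exchangeable. Write $N=n+1$, $B_i=\1\{Z_i>\tau\}$ and $B=\1\{Z>\tau\}$. Ties in $S$
are broken by independent uniform keys. A \emph{threshold rule} is a possibly randomized rule
that returns a sublevel set of the score.

The default is to calibrate on $D_2$ with $S(x)=1-\widetilde F(\tau\mid x)$. When
$\widetilde F(\cdot\mid x)$ is continuous and strictly increasing, the \locus{} region is a
sublevel set of this score, so only the choice of threshold changes.

\subsection{Constructing the acceptance region}\label{sec:rule}

The construction takes a working level $a\in(0,1)$ and a slack $\delta>0$. For a floor $\pi$,
\credit{} uses
\begin{equation}\label{eq:default}
a=\alpha n/N,\qquad \delta=\alpha\pi/N .
\end{equation}

\subsubsection*{Step 1: Running credit}
Let $B_{(1)},\dots,B_{(n)}$ be the labels in increasing order of score. For $0\le j,k\le n$, put
\[
C_k=\sum_{i=1}^k\bigl(a-B_{(i)}\bigr),\qquad M_j=\max_{k\ge j}C_k .
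\]

\subsubsection*{Step 2: Height and weight function}
Set
\[
\ell=\log(1+1/\delta),\qquad
b=1+2a\ell+\sqrt{2a\ell\bigl((1-a)N+1\bigr)},\qquad
v=a\bigl((1-a)N+b\bigr),
\]
and
\begin{equation}\label{eq:phi}
\varphi(u)=\min\Bigl\{1,\ \frac{\delta N}{v}\int_0^{u_+}e^{s^2/2v}\,ds\Bigr\}.
\end{equation}

\subsubsection*{Step 3: Acceptance}
For an input $x$, let $j$ be the number of calibration scores below $S(x)$. Call $x$
\emph{funded} if some $k\le j$ has $C_k\ge b$ and $C_k,\dots,C_j\ge1-a$. Define
\[
\psi(x)=\begin{cases}
1,&\text{if $x$ is funded},\\
\varphi\bigl(M_j-(1-a)\bigr),&\text{otherwise}.
\end{cases}
\]
Draw one independent $\xi\sim\mathrm{Unif}(0,1)$ and return $A=\{x:\psi(x)\ge\xi\}$.

\medskip
The computation takes one sort and two passes over the sample. For $\alpha=0.1$, $n=10^4$ and
$\pi=0.01$, the height is $b\approx175$.

\begin{theorem}[Loss control conditional on acceptance]\label{thm:valid}
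For all $n$, $a$ and $\delta$, Steps 1--3 define a threshold rule with
\[
\Prbb(Z>\tau,\ X\in A)\le a\Prbb(X\in A)+\delta .
\]
With the choice \eqref{eq:default}, the rule satisfies \eqref{eq:new}. In particular,
\eqref{eq:old} always holds, and
\[
\Prbb(Z>\tau\mid X\in A)\le\alpha\qquad\text{whenever }\Prbb(X\in A)\ge\pi .
\]
\end{theorem}

A positive floor is necessary, as in \citet{prefix}. Given a law $P$ of $(X,Z)$, let $P'$ replace
$Z$ by $\tau+1$ with probability $\beta\in(\alpha,1)$. Under $P'$, every region of positive
probability has conditional exceedance at least $\beta$. A rule satisfying \eqref{eq:new} with
$\pi=0$ therefore never accepts under $P'$. Since $P\ll P'$, it never accepts under $P$ either.

\subsection{Acceptance rate}\label{sec:power}

In this subsection and the next, $S$ is fixed, the data are i.i.d.\ from $P$, and $S(X)$ has a
continuous CDF $F_S$. The population rank $R=F_S(S(X))$ is then uniform on $(0,1)$. Define
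\[
p(t)=\Prbb(Z>\tau\mid R=t),\qquad m(t)=\int_0^t\bigl(\alpha-p(s)\bigr)\,ds .
\]
The region $\{R\le t\}$ has acceptance rate $t$. Its conditional exceedance is at most $\alpha$
exactly when $m(t)\ge0$. Thus the best fixed threshold accepts a fraction
$t^*=\max\{t\in[0,1]:m(t)\ge0\}$.

\begin{assumption}[Regular crossing]\label{ass:reg}
We have $0<t^*<1$, the function $p$ is Lipschitz near $t^*$, and $p(t^*)>\alpha$.
\end{assumption}

The function $p$ need not be monotone, and $m$ may change sign many times before $t^*$.

\begin{theorem}[Cost of the guarantee]\label{thm:power}
Let $A$ be the \credit{} region.
\begin{enumerate}[label=(\roman*)]
\item For every $t$, with probability at least $1-\exp\{-2n(m(t)-(b+1)/n)_+^2\}$, the region $A$
contains $\{R\le t\}$.
\item If Assumption~\ref{ass:reg} holds, $\pi\to0$ and $\log(1/\pi)=o(n)$, then for large $n$
\begin{equation}\label{eq:power}
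\Prbb(X\in A)\ge t^*-O(1/n),\qquad
\alpha-O(1/n)\le\Prbb(Z>\tau\mid X\in A)\le\alpha .
\end{equation}
\end{enumerate}
\end{theorem}

For the lower bound, let $c=\min\{\alpha,1-\alpha\}/2$ and $\theta\in[1/2,3/4]$. Under
$P_\theta$, take $S(X)=X\sim\mathrm{Unif}(0,1)$, $Z\in\{\tau,\tau+1\}$ and
$p(t)=\alpha+c(t-\theta/2)$. Then $m(t)=ct(\theta-t)/2$, so $t^*=\theta$ and
Assumption~\ref{ass:reg} holds. The constants in \eqref{eq:power} are uniform over this family.

\begin{theorem}[The order $1/n$ is optimal]\label{thm:lower}
Let $n\ge16$ and $\pi\le1/4$. Any rule that satisfies \eqref{eq:new} under every $P_\theta$ has
$\Prbb_\theta(X\in A)\le\theta-1/(8n)$ for some $\theta$.
\end{theorem}

\subsection{How small can the floor be?}

Let $\bar p$ be the nondecreasing isotonic regression of $p$, that is, the derivative of the
greatest convex minorant of $t\mapsto\int_0^tp$. Write $\kl$ for the Kullback--Leibler divergence
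between Bernoulli laws, and put
\[
I(P)=\int_0^1\kl\bigl(\bar p(t)\wedge\alpha,\ \alpha\bigr)\,dt .
\]

\begin{theorem}[Exact exponent]\label{thm:exponent}
Fix $r>0$ and let $\pi=e^{-rn}$.
\begin{enumerate}[label=(\roman*)]
\item For $n\ge n_0(\alpha,r)$ there is a threshold rule that satisfies \eqref{eq:new} under
every exchangeable law. These rules satisfy \eqref{eq:power} for every $P$ that obeys
Assumption~\ref{ass:reg} and has $I(P)>r$.
\item If a sequence of threshold rules satisfies \eqref{eq:new} under every i.i.d.\ law of
$(X,Z)$, then $\Prbb(X\in A)\to0$ for every $P$ with $I(P)<r$.
\end{enumerate}
\end{theorem}

So the floor has no effect on the order of the cost until $\log(1/\pi)$ reaches $nI(P)$. Past
that point, no valid threshold rule is useful.

\subsection{A score on the loss scale}

Let the data be i.i.d., and let $U_\alpha$ be the \locus{} score built from $D=D_1\cup D_2$. Take
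$S=U_\alpha$ and an independent validation sample of size $n$. For each $\tau$, run Steps 1 and 3
on the validation points with $U_\alpha(X_i)\le\tau$. The constants in \eqref{eq:default} and
Step~2 are still computed from $n$. Call the result $\psi_\tau$, and set $\psi_\tau(x)=0$ when
$U_\alpha(x)>\tau$. Using the same $\xi$ for all $\tau$, define
\[
\bar U_\alpha(x)=\inf\{\tau:\psi_\tau(x)\ge\xi\},\qquad\inf\varnothing=+\infty .
\]

\begin{corollary}\label{cor:score}
We have $\Prbb(Z\le\bar U_\alpha(X))\ge1-\alpha$, and $A=\{\bar U_\alpha\le\tau\}$ satisfies
\eqref{eq:new} for every $\tau\in\mathbb R$. Moreover, let
$\mu=\E[(a-B)\1\{U_\alpha(X)\le\tau\}\mid D]$. Given $D$, the region $A$ equals the \locus{}
region $\{U_\alpha\le\tau\}$ with probability at least $1-\exp\{-2n(\mu-b/n)_+^2\}$.
\end{corollary}

Thus the correction usually leaves \locus{} unchanged when its region already meets the
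conditional target with a margin.

\section{Final Remarks}

The joint guarantee of \locus{} can be made conditional on acceptance, above an arbitrarily small
floor, with no assumption on the loss model. At a regular crossing the cost is of order $1/n$,
the same order as the overcoverage of split conformal prediction.

The guarantee averages over the calibration sample and over $\xi$, so it does not certify each
realized region. The cost bound is asymptotic: when the credit stays well below $b$, the rule
accepts little. The rule in Theorem~\ref{thm:exponent}(i) serves to identify the exponent, and
its $n_0$ is too large for practice. We do not claim for $\bar U_\alpha$ the upper coverage bound
that holds for $U_\alpha$, and we report no experiments.

\appendix
\section{Proofs and Additional Theorems}

\subsection{Validity}

We first record that
\begin{equation}\label{eq:sat}
b\le N\quad\Longrightarrow\quad\varphi(b-1)=1 .
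\end{equation}
Indeed, $u=b-1$ satisfies $u^2\ge2a\ell u+2a\ell((1-a)N+1)=2\ell v$. Hence
\[
\frac{\delta N}{v}\int_0^ue^{s^2/2v}\,ds
\ge\frac{\delta N}{v}\int_0^u\frac su\,e^{s^2/2v}\,ds
\ge\frac{\delta N}{u}(e^\ell-1)=\frac Nu\ge1 .
\]
The credit of at most $N$ points is at most $N$. So \eqref{eq:sat} applies whenever some credit
reaches $b$.

Theorem~\ref{thm:valid} rests on a deterministic inequality.

\begin{lemma}\label{lem:loo}
Take $N'\le N$ points with distinct scores and labels $y_1,\dots,y_{N'}\in\{0,1\}$, listed in
increasing order of score. Let $\psi_i$ be the value of $\psi$ at the $i$th point when Steps 1
and 3 are run on the other points, with the constants of Step 2. Then
\[
\sum_{i=1}^{N'}(a-y_i)\psi_i\ge-\delta N .
\]
\end{lemma}

\begin{proof}
Put $\bar C_k=\sum_{i\le k}(a-y_i)$ and $F_i=\max_{k\ge i}\bar C_k$. When point $i$ is left out,
we have $j=i-1$. The credit of the other points is $C_k=\bar C_k$ for $k\le i-1$, and
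$C_k=\bar C_{k+1}-(a-y_i)$ for $k\ge i-1$. So whether $i$ is funded depends only on
$\bar C_0,\dots,\bar C_{i-1}$, and an unfunded point has
\begin{equation}\label{eq:unfunded}
\psi_i=\varphi(F_i-1+y_i).
\end{equation}

\smallskip\noindent\textbf{Step 1: The fully accepted prefix.}
If no $\bar C_k$ reaches $b$, put $T=0$. Otherwise let $K$ be the last index with
$\bar C_K\ge b$. Let $T$ be the first index after $K$ with $\bar C_T<1-a$, or $T=N'$ if there is
none. A step lowers the credit by at most $1-a$, so $\bar C_T\ge0$ in all cases.

If $i\le K$, then $F_i\ge b$, and $\psi_i=1$ by \eqref{eq:sat} and \eqref{eq:unfunded}. If
$K<i\le T$, then $i$ is funded, with $k=K$. No $i>T$ is funded: any $k$ with $\bar C_k\ge b$
satisfies $k<T\le i-1$, and $\bar C_T<1-a$.

If $T=N'$, the sum in the lemma equals $\bar C_T\ge0$. Assume from now on that $T<N'$. Then
\begin{equation}\label{eq:split}
\sum_i(a-y_i)\psi_i
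=\Bigl[\bar C_T+\sum_{i>T}(a-y_i)\varphi(F_i)\Bigr]
-a\sum_{i>T:\,y_i=0}\bigl(\varphi(F_i)-\varphi(F_i-1)\bigr).
\end{equation}
Let $F=\max\{F_{T+1},0\}$, let $u_1$ be the point where $\varphi$ first equals $1$, and put
$w=\min\{F,u_1\}$. Almost everywhere, $\varphi'(u)=(\delta N/v)e^{u^2/2v}\1\{0<u<u_1\}$.

\smallskip\noindent\textbf{Step 2: The unspent credit.}
For $0<u\le F$, let $k(u)$ be the last index with $\bar C_{k(u)}\ge u$. Then
$\{i>T:F_i\ge u\}=\{T+1,\dots,k(u)\}$. Since $\bar C_T\ge0$ and $\varphi(F)\le1$, the bracket in
\eqref{eq:split} equals
\[
\bar C_T+\int_0^F\bigl(\bar C_{k(u)}-\bar C_T\bigr)\varphi'(u)\,du
\ \ge\ \int_0^Fu\,\varphi'(u)\,du\ =\ \delta N\bigl(e^{w^2/2v}-1\bigr).
\]

\smallskip\noindent\textbf{Step 3: The selection bias.}
Since $T<N'$, we have $\bar C_{N'}<b$. The number of zero labels is therefore
$(1-a)N'+\bar C_{N'}\le v/a$. Every $i>T$ has $F_i\le F$, so
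$\varphi(F_i)-\varphi(F_i-1)\le(\delta N/v)e^{w^2/2v}$. The term subtracted in \eqref{eq:split}
is thus at most $\delta Ne^{w^2/2v}$. Together with Step~2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Suppose position $j$ is funded through the index $k$. Then the positions from $k$ to $j$ are
funded, and each position $j'<k$ has $M_{j'}\ge b$. By \eqref{eq:sat}, $\psi=1$ at all of them.
Since $M_j$ is nonincreasing, $\psi$ is nonincreasing in $j$. So $A$ is a sublevel set of the
score.

Apply Lemma~\ref{lem:loo} to the $N$ calibration and test points. The rule is symmetric in the
calibration points, so exchangeability gives
\[
\E\bigl[(a-B)\1\{X\in A\}\bigr]=\E\bigl[(a-B)\psi(X)\bigr]
=\frac1N\E\sum_{i=1}^N(a-y_i)\psi_i\ge-\delta .
\]
This is the first inequality. With \eqref{eq:default}, its right-hand side is
$\alpha\bigl(\frac nN\Prbb(X\in A)+\frac1N\pi\bigr)$, which gives \eqref{eq:new}.
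\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
For $\tau\ge U_\alpha(x)$, increasing $\tau$ leaves the position $j$ of $x$ unchanged. It can
only raise and lengthen the credit path. Hence $\tau\mapsto\psi_\tau(x)$ is a nondecreasing
right-continuous step function, and $\{\bar U_\alpha\le\tau\}=\{\psi_\tau\ge\xi\}$.

Since $\bar U_\alpha\ge U_\alpha$, the coverage bound follows from Theorem~1 of \citet{locus}.
For \eqref{eq:new}, apply Lemma~\ref{lem:loo} to the $N'\le N$ validation and test points with
$U_\alpha\le\tau$, and argue as above. Finally, the last credit is a sum of $n$ i.i.d.\ variables
with values in $[a-1,a]$ and mean $\mu$. If it is at least $b$, then $\psi_\tau=1$ on
$\{U_\alpha\le\tau\}$ by \eqref{eq:sat}. Hoeffding's inequality gives the stated probability.
\end{proof}

\subsection{Acceptance rate}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $C(t)=\sum_{i\le n}(a-B_i)\1\{R_i\le t\}$. Its mean is $nm_a(t)$, where
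$m_a(t)=m(t)-(\alpha-a)t\ge m(t)-1/n$. If $C(t)\ge b$, then \eqref{eq:sat} shows that every input
with $R\le t$ is accepted. Hoeffding's inequality gives (i).

We prove the two lower bounds in \eqref{eq:power} for any $a=\alpha-O(1/n)$ and any $\delta$ with
$\ell=o(n)$, so that $b=o(n)$. The upper bound then follows from Theorem~\ref{thm:valid}, since
$\Prbb(X\in A)\ge\pi$ for large $n$.

\smallskip\noindent\textbf{Step 1: The shape of $m$.}
Let $\kappa=p(t^*)-\alpha>0$. Choose $t_0<t^*<t_1$ in $(0,1)$ so that $p$ is Lipschitz and
$p\ge\alpha+\kappa/2$ on $[t_0,t_1]$. We have $m(t^*)=0$ and $\max_{[t_1,1]}m<0$. Hence there are
$c_1,c_2>0$ with
\begin{equation}\label{eq:shape}
|m(t)|\ge c_1|t-t^*|,\qquad|m(t)+\kappa(t-t^*)|\le c_2(t-t^*)^2\qquad(t_0\le t\le1).
\end{equation}
Choose $t_2\in(t^*,t_1)$ with $m(t_2)\ge\max_{[t_1,1]}m$. Then
\begin{equation}\label{eq:later}
m(t')\le m(t)\qquad\text{whenever $t\in[t_0,t_2]$ and $t'\ge t$.}
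\end{equation}
Since $m(t_0)>0>m(t_2)$, the event $\mathcal E=\{C(t_0)\ge b,\ C(t_2)<0\}$ fails with
exponentially small probability.

\smallskip\noindent\textbf{Step 2: Bias of a comparison threshold.}
Let $\sigma=\inf\{t\in[t_0,1]:C(t)<1-a\}$, with $\inf\varnothing=1$. Define $\bar C(t)$ and
$\bar\sigma$ in the same way from all $N$ points, and define $\sigma_{-i}$ from all points but
$i$. The event $R_i\le\sigma_{-i}$ says that the credit without point $i$ is at least $1-a$ on
$[t_0,R_i)$. Point $i$ does not affect the credit there, so this event equals
$\{R_i\le\bar\sigma\}$. By exchangeability,
\[
N\E m_a(\sigma)=\E\sum_{i=1}^N(a-B_i)\1\{R_i\le\sigma_{-i}\}=\E\bar C(\bar\sigma).
\]
Outside an event of exponentially small probability, $\bar C(t_0)\ge1$ and $\bar C(t_2)<0$, and
then $0\le\bar C(\bar\sigma)<1$. Hence $\E m(\sigma)=O(1/n)$.

\smallskip\noindent\textbf{Step 3: Its mean.}
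On $[0,1]$, the process $C(t)/n$ is $a$ times one empirical CDF minus another. The DKW inequality
\citep{massart} states that an empirical CDF has uniform error above $s$ with probability at most
$2e^{-2ns^2}$. Therefore $\E\sup_t|C(t)/n-m_a(t)|^2=O(1/n)$. On $\mathcal E$ we have
$0\le C(\sigma)<1$, so $\E m(\sigma)^2=O(1/n)$. The first bound in \eqref{eq:shape} gives
$\E(\sigma-t^*)^2=O(1/n)$. The second bound and Step~2 then give $\E\sigma=t^*+O(1/n)$.

\smallskip\noindent\textbf{Step 4: Comparison with $A$.}
Up to a null set, $A=\{R\le\hat t\}$ for a random $\hat t$. On $\mathcal E$, inputs with
$R\le t_0$ are accepted and inputs with $t_0<R<\sigma$ are funded. So $\hat t\ge\sigma$, and
\[
\Prbb(X\in A)=\E\hat t\ge t^*-O(1/n).
\]
On $\mathcal E$ we also have $\sigma\le t_2$, so $m(\hat t)\le m(\sigma)$ by \eqref{eq:later}.
Thus
\[
\alpha\Prbb(X\in A)-\Prbb(Z>\tau,\ X\in A)=\E m(\hat t)\le O(1/n).
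\]
Dividing by $\Prbb(X\in A)$ completes the proof. For the family $P_\theta$, the choice
$(t_0,t_2,t_1)=(0.4,0.8,0.9)$ works for every $\theta$ and makes all constants uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\Prbb_\theta(X\in A)<\pi$ for some $\theta$, the claim is immediate. Otherwise, let $\psi(t)$
be the probability of accepting $t$ given the calibration data. By \eqref{eq:new},
$\E_\theta\int\psi\,(p-\alpha)\le0$ for every $\theta$. Put
\[
J_\theta=\int_0^1\bigl(\psi(t)-\1\{t\le\theta\}\bigr)(t-\theta)\,dt ,
\]
whose integrand is nonnegative. Since $p(t)-\alpha=c(t-\theta)+c\theta/2$ and $m(\theta)=0$,
\[
cJ_\theta=\int\psi\,(p-\alpha)+\frac{c\theta}2\Bigl(\theta-\int\psi\Bigr).
\]
Hence $\theta-\Prbb_\theta(X\in A)\ge2\E_\theta J_\theta$.

Take $\theta_0=1/2$ and $\theta_1=1/2+n^{-1/2}$. For every $\psi$,
\[
J_{\theta_0}+J_{\theta_1}\ge\int_{\theta_0}^{\theta_1}\min\{t-\theta_0,\theta_1-t\}\,dt
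=\frac1{4n}.
\]
We use the standard inequality
\begin{equation}\label{eq:chi}
\kl(q,q')\le\frac{(q-q')^2}{q'(1-q')}.
\end{equation}
Since $p(1-p)\ge c^2$, the two calibration laws have Kullback--Leibler divergence at most $1/4$.
By Pinsker's inequality, their total variation distance is at most $1/2$. So
$\E_{\theta_0}J_{\theta_0}+\E_{\theta_1}J_{\theta_1}\ge1/(8n)$, and one of the two terms is at
least $1/(16n)$.
\end{proof}

\subsection{The exact exponent}

We need one property of isotonic regression. For every measurable $h\ge0$ and $t\in[0,1]$,
\begin{equation}\label{eq:iso}
\int_0^tp\,h(\bar p)\ge\int_0^t\bar p\,h(\bar p),\qquad
\int_0^t(1-p)\,h(\bar p)\le\int_0^t(1-\bar p)\,h(\bar p),
\end{equation}
with equality at $t=1$. To see this, note that $t\mapsto\int_0^t(p-\bar p)$ is nonnegative and
vanishes at $0$ and $1$. On its zero set, $p=\bar p$ almost everywhere. The rest of $[0,1]$ is a
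countable union of open intervals, on each of which $\bar p$ is constant. Summing over these
intervals gives \eqref{eq:iso}.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(i)]
Take $a$ and $\delta$ from \eqref{eq:default}. We build an acceptance probability $\psi^\sharp$
that is nonincreasing in the position $j$. We then show that its leave-one-out values satisfy
\begin{equation}\label{eq:goal}
\sum_{i=1}^N(a-y_i)\psi_i^\sharp\ge-\delta N\qquad\text{for all }y\in\{0,1\}^N .
\end{equation}
As in Theorem~\ref{thm:valid}, this gives \eqref{eq:new} for $A=\{\psi^\sharp\ge\xi\}$. In
Steps 1--4, $N$ is large in terms of $\alpha$ and $r$ only.

Let $W=\log\log N$, $\gamma=1-1/W$ and $\Lambda(w)=\log(1-a+ae^{-w})$. Define the monotone
log-likelihood ratio
\[
\Gamma(y)=\max_{W\ge w_1\ge\dots\ge w_N\ge0}\ \sum_{i=1}^N\bigl(-w_iy_i-\Lambda(w_i)\bigr)\ge0 .
\]
Let $y^i$ be $y$ with its $i$th label flipped. Changing a label from $1$ to $0$ raises $\Gamma$
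by an amount in $[0,W]$. Put
\[
e_\gamma(d)=\frac{e^{\gamma d}-1}{\gamma},\qquad
Q(y)=\sum_{i=1}^N|a-y_i|\;e_\gamma\bigl(\Gamma(y^i)-\Gamma(y)\bigr).
\]

\smallskip\noindent\textbf{Step 1: The effect of one flip.}
Let $w$ attain $\Gamma(y)$. On $[0,W]$ we have $\Lambda''\ge\nu:=a(1-a)e^{-W}$. So the objective
at any feasible $w'$ is at most $\Gamma(y)-\nu\|w'-w\|^2/2$.

Set $w_l=W$ for $l<1$ and $w_l=0$ for $l>N$. Let $k=\lceil\sqrt N\rceil$ and
$\Delta_i=w_{i-k}-w_{i+k}$, so that $\sum_{i=1}^N\Delta_i\le2kW$. Suppose that
$|w_i'-w_i|=\Delta_i+d$ with $d>0$. If $w_i'>w_i$, then $w'_i\ge w_{i-k}+d$. This forces
$i-k\ge1$ and $w'_l-w_l\ge d$ for $i-k\le l\le i$. The case $w'_i<w_i$ is symmetric. In both
cases $\|w'-w\|^2\ge kd^2$.

Flipping $y_i$ adds $(2y_i-1)w_i'$ to the objective at $w'$. Since
$d-\nu kd^2/2\le1/(2\nu k)$,
\[
\Gamma(y^i)-\Gamma(y)\le(2y_i-1)w_i+\Delta_i+\frac1{2\nu k}.
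\]
The function $e_\gamma$ is increasing, with derivative at most $e^W=\log N$ on $(-\infty,W]$.
Hence, uniformly in $y$,
\[
Q(y)\le Q_0+O(\sqrt N\log^2N),\qquad
Q_0=\sum_i\bigl[a(1-y_i)\,e_\gamma(-w_i)+(1-a)y_i\,e_\gamma(w_i)\bigr].
\]

\smallskip\noindent\textbf{Step 2: $Q$ is negative when $\Gamma$ is large.}
Let $c_N=(1-\gamma)(1-a)$. We claim that $Q_0+c_N\Gamma(y)\le0$. In this sum, the coefficient of
$y_i$ is $\chi(w_i)$, where
\[
\chi(u)=(1-a)e_\gamma(u)-a\,e_\gamma(-u)-c_Nu .
\]
The function $\chi$ is smooth and nonnegative on $[0,W]$, and $\chi(0)=0$. So
$(w_i-s\chi(w_i))_i$ is feasible for small $s>0$. Optimality of $w$ gives
$\sum_iy_i\chi(w_i)\le\sum_iq_i\chi(w_i)$, where $q_i=-\Lambda'(w_i)\in(0,a]$. We may therefore
replace each $y_i$ by $q_i$ to get an upper bound.

Write $q=q_i$ and $z=e^{-w_i}$. Then $(1-a)q=a(1-q)z$ and $-w_iq-\Lambda(w_i)=\kl(q,a)$. The
$i$th term becomes
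\[
-\frac{a(1-q)}{\gamma}(1-z^\gamma)(1-z^{1-\gamma})+c_N\kl(q,a).
\]
We have $1-z^s\ge s(1-z)$ for $s\in[0,1]$, and $1-z=(a-q)/(a(1-q))$. So the first summand is at
most $-(1-\gamma)(a-q)^2/a$. By \eqref{eq:chi}, the second is at most $(1-\gamma)(a-q)^2/a$.
This proves the claim. With Step~1, we obtain
\begin{equation}\label{eq:drift}
Q(y)\le N\ \text{ for all }y,\qquad Q(y)\le-N^{2/3}\ \text{ if }\Gamma(y)\ge N^{3/4}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The rule.}
Let $\psi$ be the rule of Section~\ref{sec:rule} with level $a'=an/N$ and slack
$\delta'=aN^{-3/2}$. Its height is $O(\sqrt{N\log N})$. Put
$u_0=N^{3/4}+\gamma^{-1}\log(1/\delta)=(r+o(1))n$ and
\[
\rho(u)=\min\bigl\{1,e^{-(u-u_0)/\sqrt N}\bigr\},\qquad
f(u)=\frac1{2W}\int_{-\infty}^u\min\bigl\{e^{\gamma(s-u_0)},\rho(s)\bigr\}\,ds .
\]
Insert the test input into the sorted calibration sample. Let $\Gamma^0$ and $\Gamma^1$ be the
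values of $\Gamma$ when it is given label $0$ and label $1$, respectively. Define
\[
\psi^\sharp=\bigl(1-\rho(\Gamma^0)\bigr)\psi+\bigl[f(\Gamma^0)-f(\Gamma^1)\bigr].
\]
Since $0\le\Gamma^0-\Gamma^1\le W$, we have
$0\le f(\Gamma^0)-f(\Gamma^1)\le\rho(\Gamma^0-W)/2\le\rho(\Gamma^0)$. Hence
\begin{equation}\label{eq:close}
0\le\psi^\sharp\le1,\qquad|\psi^\sharp-\psi|\le\rho(\Gamma^0).
\end{equation}
Replacing adjacent labels $(0,1)$ by $(1,0)$ cannot increase $\Gamma$. So $\Gamma^0$ is
nonincreasing and $\Gamma^1$ is nondecreasing in $j$. It follows that $\psi^\sharp$ is
nonincreasing in $j$.

\smallskip\noindent\textbf{Step 4: Proof of \eqref{eq:goal}.}
Write $\Gamma=\Gamma(y)$. Split the sum in \eqref{eq:goal} as $\Sigma_1+\Sigma_2$, according to
the two terms of $\psi^\sharp$. Since $e^{-\gamma u}f'(u)$ is nonincreasing,
$f(u+d)-f(u)\le f'(u)e_\gamma(d)$ for all real $d$. Therefore
\[
\Sigma_2=-\sum_i|a-y_i|\bigl(f(\Gamma(y^i))-f(\Gamma)\bigr)\ge-f'(\Gamma)Q(y).
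\]
At point $i$, we have $\Gamma^0=\Gamma$ if $y_i=0$, and $\Gamma\le\Gamma^0\le\Gamma+W$ if
$y_i=1$. So
\begin{equation}\label{eq:sigma1}
\Sigma_1\ge\bigl(1-\rho(\Gamma)\bigr)\sum_i(a-y_i)\psi_i
-N\bigl(\rho(\Gamma)-\rho(\Gamma+W)\bigr).
\end{equation}

We check that the first term in \eqref{eq:sigma1} is nonnegative. It vanishes unless
$\Gamma>u_0\ge N^{3/4}$. In that case, the inequality $-\Lambda(u)\le au$ and summation by parts
give $\Gamma\le W\max_l\sum_{i\le l}(a-y_i)$. So some prefix has credit at least $N^{3/4}/W-1$ at
level $a'$. This exceeds both $\sqrt N$ and the height of $\psi$. By \eqref{eq:sat} and
\eqref{eq:unfunded}, $\psi_i=1$ on that prefix, and so $\sum_i\psi_i\ge\sqrt N$.
Lemma~\ref{lem:loo} now gives
\[
\sum_i(a-y_i)\psi_i\ge\frac aN\sum_i\psi_i-\delta'N\ge0 .
\]

Note that $u_0-W\ge N^{3/4}$. We apply \eqref{eq:drift} in three cases.
\begin{itemize}
\item If $\Gamma<N^{3/4}$, then $\Sigma_1\ge0$ and
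$\Sigma_2\ge-Ne^{\gamma(N^{3/4}-u_0)}=-\delta N$.
\item If $N^{3/4}\le\Gamma\le u_0-W$, then $\Sigma_1\ge0$ and $\Sigma_2\ge0$.
\item If $\Gamma>u_0-W$, then $\Sigma_1\ge-W\sqrt N\,\rho(\Gamma)$ and
$\Sigma_2\ge N^{2/3}\rho(\Gamma)/(2W\log N)$. Their sum is nonnegative.
\end{itemize}
This proves \eqref{eq:goal}.

\smallskip\noindent\textbf{Step 5: Acceptance.}
Let $I(P)>r$, and let $\Lambda_\alpha$ denote $\Lambda$ with $\alpha$ in place of $a$. For
$\varepsilon\in(0,\alpha)$, define $\omega(t)\ge0$ by
$-\Lambda_\alpha'(\omega(t))=(\bar p(t)\vee\varepsilon)\wedge\alpha$. The function $\omega$ is
bounded and nonincreasing. By the equality case of \eqref{eq:iso},
\[
\E\bigl[-\omega(R)B-\Lambda_\alpha(\omega(R))\bigr]
=\int_0^1\bigl(-\omega\bar p-\Lambda_\alpha(\omega)\bigr)
\ge\int_0^1\kl\bigl((\bar p\vee\varepsilon)\wedge\alpha,\ \alpha\bigr).
\]
Fix $\varepsilon$ so small that the right-hand side exceeds $r$.

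For large $N$, the values of $\omega$ at the $N$ sorted ranks are feasible weights, and
$\Lambda-\Lambda_\alpha=O(1/N)$ on their range. By Hoeffding's inequality, there is $c_3>0$ such
that $\Gamma^0\ge\Gamma(y)\ge u_0+c_3N$ outside an event of exponentially small probability. Then
\eqref{eq:close} gives $\E|\psi^\sharp(X)-\psi(X)|=o(1/n)$. The proof of
Theorem~\ref{thm:power} shows that $\psi$ satisfies the lower bounds in \eqref{eq:power}, so
$\psi^\sharp$ does too. The upper bound follows from \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(ii)]
We use the change of measure from the Chernoff--Stein lemma. Choose $\beta\in(\alpha,1)$ and $r'$
with
\[
I_\beta:=\int_0^1\kl(\bar p\wedge\beta,\beta)<r'<r .
\]
Keep $R$ as the function of $X$ defined under $P$, and define $P'$ as follows.
\begin{itemize}
\item Where $\bar p(R)\ge\beta$, it agrees with $P$.
\item Where $0<\bar p(R)<\beta$, its density with respect to $P$ is $\beta/\bar p(R)$ on
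$\{B=1\}$ and $(1-\beta)/(1-\bar p(R))$ on $\{B=0\}$.
\item Where $\bar p(R)=0$, it keeps the law of $X$ and replaces $Z$ by $\tau+1$ with probability
$\beta$. On this set $B=0$ almost surely under $P$, by \eqref{eq:iso}.
\end{itemize}
By \eqref{eq:iso},
\[
P'(B=1,R\le t)\ge\int_0^t(\bar p\vee\beta),\qquad
P'(B=0,R\le t)\le\int_0^t\bigl(1-(\bar p\vee\beta)\bigr),
\]
with equality at $t=1$. So $P'$ is a probability law. Its $X$-marginal is absolutely continuous
with respect to that of $P$, so each sublevel set of $S$ agrees $P'$-almost surely with some
$\{R\le t\}$. Every threshold rule therefore has
$\Prbb'(Z>\tau,X\in A)\ge\beta\Prbb'(X\in A)$. Since $\beta>\alpha$, \eqref{eq:new} forces
$\Prbb'(X\in A)\le e^{-rn}$.

We have $P\ll P'$, and the equality case of \eqref{eq:iso} gives
$\E_P\log(dP/dP')=I_\beta$. Let $\mathcal L_N$ be the log-likelihood ratio of the $N$ calibration
and test points. Then
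\[
\Prbb(X\in A)\le\Prbb(\mathcal L_N>r'n)+e^{r'n}\,\Prbb'(X\in A).
\]
The first term tends to zero by the law of large numbers. The second is at most $e^{-(r-r')n}$.
\end{proof}

\end{document}
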